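\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\du}{\mathrm{d}}

\title{Computing Classical and Quantum Augustin Information via\\
Accelerated Hybrid Geodesically Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Tsai, Cheng, and Li proved an $\mathcal{O}(LR^2/T)$ error bound for functions that are geodesically convex in one metric and geodesically $L$-smooth in another, and used it to compute the Augustin information.
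We improve both the theorem and its application.
For an arbitrary pair of metrics, we give a method with error $\mathcal{O}(LR^2\min\{1/T,\Lambda/T^2\})$, where $R$ and $\Lambda$ bound the size and the variation of the first metric's logarithmic map, measured in the second.
The method needs only $L$, and its rate is optimal among deterministic methods that do not access the first metric.
We then compute the Petz--Augustin information of a classical-quantum channel at the linear rate $(1-1/\kappa)^T$, $\kappa=\max\{\alpha,1/\alpha\}$, for every order $\alpha\in(0,1)\cup(1,\infty)$.
After an explicit initial phase, the rate improves to $(1-1/(2\sqrt\kappa))^T$.
To our knowledge, no linearly convergent first-order method was available for this problem when $\alpha\le1/2$.
\end{abstract}

\section{Introduction}

Error exponents of constant composition codes are expressed through the \emph{Augustin information} \cite{augustin,csiszar,nakiboglu} and, for channels with quantum outputs, through its Petz version \cite{dalai,cgh}.
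Both are defined by a minimization with no closed-form solution in general.

Let $A_1,\dots,A_n$ be $N\times N$ density matrices, $N\ge2$, and let $w$ be a probability vector with positive entries.
We work on the joint support of the $A_j$, so that $\sum_jA_j\succ0$.
For $\alpha\in(0,1)\cup(1,\infty)$, the Petz--Augustin information is
\begin{equation}\label{eq:AI}
I_\alpha:=\inf_{Q\succ0,\ \Tr Q=1}f_\alpha(Q),\qquad
f_\alpha(Q):=\frac1{\alpha-1}\sum_{j=1}^nw_j\log\Tr\left(A_j^\alpha Q^{1-\alpha}\right).
\end{equation}
Diagonal matrices give the classical Augustin information.

The gradient and Hessian of $f_\alpha$ are unbounded, which rules out the textbook analysis of gradient descent.
Wang, Tsai, Cheng, and Li \cite{wang} overcame this in the classical case by using two geometries.
Their main theorem concerns a function $f$ that is geodesically convex in a metric $\fg$ and geodesically $L$-smooth in a metric $\fh$.
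It states that Riemannian gradient descent (RGD) in $\fh$ satisfies
\begin{equation}\label{eq:old}
f(x_{T+1})-f(x_\infty)\le\frac{2LR^2}{T},\qquad R:=\sup_t\Vert\log_{\fg(x_t)}x_\infty\Vert_{\fh(x_t)},
\end{equation}
where $x_\infty$ is the limit of the iterates.
They deduced an $\mathcal{O}(1/T)$ rate for the classical Augustin information of every positive order, and left acceleration and the quantum case as open directions.
We address both.
\begin{enumerate}[(i)]
\item Under the same convexity and smoothness hypotheses, we replace $2/T$ in \eqref{eq:old} by $\min\{2/T,C\Lambda/T^2\}$ (Theorem~\ref{thm:main}).
Here $C$ is universal and $\Lambda$ is a Lipschitz constant of the field $x\mapsto\log_{\fg(x)}u$, for any comparison point $u$.
No curvature bound is assumed, and the method knows none of $\fg$, $R$, and $\Lambda$.

\item This rate is optimal up to a constant factor, for all $T$ and $\Lambda$, among deterministic methods that do not access $\fg$ (Theorem~\ref{thm:lower}).

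\item With $\kappa:=\max\{\alpha,1/\alpha\}$, we solve \eqref{eq:AI} to accuracy $\varepsilon\le1/2$ in
\[
\mathcal{O}\left(\min\left\{\kappa\log\frac{\kappa\log N}{\varepsilon},\ \ \kappa\log\frac{2\kappa\log N}{w_{\min}}+\sqrt\kappa\log\frac1\varepsilon\right\}\right)
\]
first-order iterations, for every order (Theorem~\ref{thm:AI}).
This follows from a linear-rate hybrid theorem for a specific family of metrics (Theorem~\ref{thm:power}).
\end{enumerate}

\noindent\textbf{Notations.}\quad
Scalar functions act on vectors entry by entry, $\odot$ and $\oslash$ are the entry-wise product and quotient, and $\one$ is the all-ones vector.
The Euclidean norm is $|\cdot|$.
We write $w_{\min}:=\min_jw_j$ and $H(w):=-\sum_jw_j\log w_j$.

\section{Related Work}

\subsection{Computing the Augustin Information}
For classical channels, linear rates are known.
Tsai et al.\ \cite{tsai} proved one for $\alpha\in(1/2,1)\cup(1,3/2)$.
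Chu et al.\ \cite{chu25} observed that the analysis of Fisher markets by Cheung et al.\ \cite{cheung} covers $\alpha\in(0,1)$.
The framework of Chu and Li \cite{chuli} gives the error bound $(1-1/\kappa)^T\log N$ for all orders.

For classical-quantum channels, Cheng and Nakibo\u{g}lu \cite{cn} introduced a dual problem and an iteration for it, with an asymptotic guarantee for $\alpha>1$.
Chu et al.\ \cite{chu25,chu26} proved the rate $|1-1/\alpha|^T$ for $\alpha>1/2$, with a prefactor given by the Thompson distance to the optimum.
They also showed that this iteration can fail for $\alpha\le1/2$.

We use an unnormalized form of the dual problem of \cite{cn}.
Our basic iteration agrees with that of \cite{cn,chu25} for $\alpha>1$ and is a damped version of it for $\alpha<1$.
For $\alpha<1$, our Hessian estimate (Lemma~\ref{lem:hess}) also follows from \cite[Lemma 14]{chuli}, which was proved for a different problem, the Petz--R\'enyi capacity.
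A two-phase complexity of the form in (iii) was obtained by Song for Lewis weights; see \cite[Remark 13]{chuli}.
Relative to these works, we add the quantum range $\alpha\le1/2$, a better quantum rate for $1/2<\alpha<1$, a prefactor free of spectral quantities, and the $\sqrt\kappa$ phase.

\subsection{Hybrid Analysis}
For two arbitrary metrics, \eqref{eq:old} is the only bound we found in the literature.
When $\fg=\fh$, accelerated methods exist under curvature bounds \cite{kim,mrp}, and negative curvature limits acceleration \cite{cb}.
When both metrics are flat, the setting is called hidden convexity.
It was studied in \cite{fhh} and, for nearly affine changes of variables, in \cite{tyurin}.
Euclidean acceleration is also known under conditions that make the negative gradient point toward a minimizer \cite{hss,gupta,hermant}.

Several ideas in our proofs have earlier sources.
The pairing of a velocity with a logarithmic map appears in the continuous-time analysis of \cite{alimisis}.
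Line search substitutes for convexity in \cite{hss}, and undamped momentum with restarts is used in \cite{scagliotti}.
Our hard instance builds on the chain functions of \cite{cdhs,yue}.
Boumal et al.\ \cite{bcr} proved that smooth Polyak--\L ojasiewicz functions on $\R^m$ become quadratic after a diffeomorphism; we need and prove a quantitative special case.

\section{Preliminaries}

Let $\mathcal{M}$ be a manifold with Riemannian metrics $\fg$ and $\fh$, where $\fh$ is complete.
Unless marked otherwise, $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$, $\grad$, and $\exp$ refer to $\fh$.
The symbol $P$ denotes $\fh$-parallel transport along the geodesic segment under discussion; it is a linear isometry.
We use the hybrid assumption of \cite{wang}, with smoothness written through the exponential map.

\begin{assum}\label{as:hybrid}
The function $f\in\mathcal{C}^1(\mathcal{M})$ satisfies, for some $L>0$ and all $x,u\in\mathcal{M}$ and $v\in T_x\mathcal{M}$,
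\begin{align*}
f(u)&\ge f(x)+\du f(x)[\log_{\fg(x)}u],\\
f(\exp_xv)&\le f(x)+\langle\grad f(x),v\rangle+\tfrac L2\Vert v\Vert^2.
\end{align*}
\end{assum}

Fix $u\in\mathcal{M}$, and put $V(x):=\log_{\fg(x)}u$ and $\delta(x):=f(x)-f(u)$.
The assumption gives
\begin{equation}\label{eq:basic}
\delta(x)\le-\langle\grad f(x),V(x)\rangle,\qquad
f\left(\exp_x(-\tfrac1L\grad f(x))\right)\le f(x)-\frac{\Vert\grad f(x)\Vert^2}{2L}.
\end{equation}

\section{Accelerated Hybrid Analysis}

\subsection{An Accelerated Method for Two Arbitrary Metrics}
The function $f$ need not be convex along $\fh$-geodesics, so we control momentum steps by a line search.

\begin{lemma}\label{lem:search}
Let $\rho>0$, $\beta\ge0$, and let $\chi:[0,b]\to\R$ be differentiable with $\chi(s')\le\chi(s)+\chi'(s)(s'-s)+\frac\beta2(s'-s)^2$ for all $s,s'$.
With $\mathcal{O}(\log(2+\beta b/\rho))$ values of $\chi$, one can find $s\in[0,b]$ such that $\chi(s)\le\chi(0)$ and either $s=b$ or $\chi'(s)\ge-\rho$.
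\end{lemma}

A \emph{run} with parameter $\rho>0$ starts at a point $x_1$ with momentum $v_1=0$.
Its $k$-th iteration has three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:search} to $\chi(s)=f(\exp_{x_k}(sv_k))+\rho s$, with $b=k$ and $\beta=L\Vert v_k\Vert^2$.
Call the result $s_k$, and set $y_k=\exp_{x_k}(s_kv_k)$.
\item With $\xi_k=\grad f(y_k)$, set
\[
x_{k+1}=\exp_{y_k}(-\xi_k/L),\qquad v_{k+1}=P(Pv_k-\xi_k/L).
\]
\item Stop the run if $f(x_1)-f(x_{k+1})\ge\rho k$.
\end{enumerate}

The full method, \emph{restarted momentum RGD}, proceeds in epochs $j=0,1,\dots$.
Let $n_j=2^j$ and $B_0=\Vert\grad f(x_1)\Vert^2/(2L)$.
We assume $B_0>0$, since otherwise $x_1$ is a minimizer.
Epoch $j$ performs consecutive runs with parameter $\rho_j=B_j/n_j^3$, each starting at the current point, and is cut off after $2n_j$ iterations in total.
The epoch is \emph{successful} if it decreases $f$ by at least $\rho_jn_j$.
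We set $B_{j+1}=16B_j$ after a successful epoch, and $B_{j+1}=B_j$ otherwise.

Now number the iterations consecutively across all runs.
Let $R_T$ be the largest value of $\Vert V\Vert$ at $x_1,y_1,\dots,y_T,x_{T+1}$.
Let $\Lambda_T$ be the smallest number in $[1,\infty)$ such that
\begin{equation}\label{eq:Lambda}
\Vert V(\gamma(1))-PV(\gamma(0))\Vert\le\Lambda_T\operatorname{length}(\gamma)
\end{equation}
for each of the $2T$ geodesic segments $\gamma$ traversed between these points.

The key observation is that a run can last long only if the error is already small.

\begin{lemma}\label{lem:stall}
Suppose that Assumption~\ref{as:hybrid} holds and that, within the first $T$ iterations, a run with parameter $\rho$ completes $k\ge1$ iterations without stopping.
Then the error $\delta$ at that time, and at all later times, satisfies
\[
\delta\le R_T\sqrt{2L\rho}\qquad\text{and}\qquad\delta\le R_T\sqrt{6L\rho/k}+8\Lambda_T\rho k.
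\]
\end{lemma}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:hybrid}, restarted momentum RGD satisfies $f(x_{t+1})\le f(y_t)\le f(x_t)$ for all $t$.
For every $u\in\mathcal{M}$ and $T\in\mathbb{N}$,
\[
f(x_{T+1})-f(u)\le LR_T^2\min\left\{\frac2T,\frac{C\Lambda_T}{T^2}\right\},
\]
where $C$ is a universal constant.
Iteration $t$ uses one gradient and $\mathcal{O}(\log(t+1))$ function values.
\end{thm}

The idea is to follow $\langle v_k,V(x_k)\rangle$ during a run.
Each gradient raises it by at least $\delta/L$, while moving the base point lowers it by an amount controlled by $\Lambda_T$.
A large error thus forces a large momentum, and the line search allows a large momentum only after $f$ has decreased.
The epochs search for the right value of $\rho$.
Appendices~\ref{app:stall} and~\ref{app:main} give the proofs, with the unoptimized value $C=5\cdot10^6$.

\begin{rmk}
As in \eqref{eq:old}, the radius is measured at the method's own iterates.
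Both radii are at most the supremum of $\Vert V\Vert$ over $S:=\{f\le f(x_1)\}$.
If $S$ is compact and $V$ is $\mathcal{C}^1$, then $\Lambda_T$ is bounded too, and the rate is $\mathcal{O}(1/T^2)$.
Indeed, segments of length at most $1$ stay in a fixed compact set, and longer ones satisfy \eqref{eq:Lambda} with the constant $2R_T$.
The theorem does not require the iterates to converge.
\end{rmk}

\begin{rmk}
The pair used in \cite{wang} is the Euclidean metric and the Poincar\'e metric $\Vert v\Vert_x=|v\oslash x|$ on the positive orthant.
In the coordinates $\log x$, the latter is Euclidean and $V=u\oslash x-\one$ has Jacobian $-\Diag(u\oslash x)$.
Its entries are monotone along segments, so $\Lambda_T\le1+R_T$.
The error is then $\mathcal{O}(LR_T^2(1+R_T)/T^2)$, which involves no parameter beyond those of \eqref{eq:old}.
\end{rmk}

\subsection{Optimality}
A \emph{line query} in Euclidean space names a line and returns $f$ and $\nabla f$ at all of its points.
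When $\fh$ is Euclidean, RGD and our method each use one line query per iteration.

\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property.
Let $L,R>0$, $\Lambda\ge1$, and $T\in\mathbb{N}$, and let $\fh$ be the Euclidean metric on $\R^{11T}$.
For every deterministic method that outputs a point $\hat x$ after $T$ line queries, there are a complete flat metric $\fg$ and a function $f$ satisfying Assumption~\ref{as:hybrid}, with minimizer $u$, such that $V$ is $\Lambda$-Lipschitz, $|V|\le R$ on $\{f\le f(0)\}$, and
\[
f(\hat x)-f(u)\ge cLR^2\min\left\{\frac1T,\frac\Lambda{T^2}\right\}.
\]
\end{thm}

Together with Theorem~\ref{thm:main} for $x_1=0$, this determines the minimax rate on this class up to a constant factor.
In particular, such methods cannot improve the order of \eqref{eq:old} without an additional parameter.

\subsection{Linear Rates for Two Power Metrics}
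For $c>0$, the \emph{power-$c$ metric} on $\R^n_{++}$ is $\Vert v\Vert_x=|x^{c-1}\odot v|$.
It is Euclidean at $c=1$ and tends to the Poincar\'e metric as $c\to0$.
Geodesic convexity in this metric is ordinary convexity in the variable $x^c$.
In the coordinates $z=\log x$, it reads $\nabla^2\Psi\succeq c\Diag(\nabla\Psi)$.

\begin{assum}\label{as:power}
The function $\Psi\in\mathcal{C}^2(\R^n)$ has an entry-wise positive gradient $\tau:=\nabla\Psi$.
For some $0<\mu\le\nu$, it is geodesically convex in the power-$\mu$ metric and geodesically concave in the power-$\nu$ metric:
\[
\mu\Diag(\tau(z))\preceq\nabla^2\Psi(z)\preceq\nu\Diag(\tau(z)).
\]
\end{assum}

We minimize $F(z):=\Psi(z)-\langle w,z\rangle$.
Put $\kappa:=\nu/\mu$, $\Delta(z):=F(z)-\inf F$, and
\[
K(z):=\sum_j\left(w_j\log\frac{w_j}{\tau_j(z)}-w_j+\tau_j(z)\right).
\]
The basic iteration is
\begin{equation}\label{eq:iter}
z_{t+1}=z_t+\tfrac1\nu\log\left(w\oslash\tau(z_t)\right).
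\end{equation}
Near the optimum, we switch to Nesterov's scheme \cite{nesterov} in the Poincar\'e metric weighted by $w$.
With $\theta=1/(2\sqrt\kappa)$ and $\bar z_1=z_1$, it reads
\begin{equation}\label{eq:nest}
\begin{aligned}
\hat z_t&=\frac{z_t+\theta\bar z_t}{1+\theta},&\qquad \xi_t&=\tau(\hat z_t)\oslash w-\one,\\
z_{t+1}&=\hat z_t-\frac{\xi_t}{2\nu},& \bar z_{t+1}&=(1-\theta)\bar z_t+\theta\hat z_t-\frac{2\theta}\mu\xi_t.
\end{aligned}
\end{equation}

\begin{thm}\label{thm:power}
Suppose that Assumption~\ref{as:power} holds.
\begin{enumerate}[(i)]
\item We have $K/\nu\le\Delta\le K/\mu$, and the iteration \eqref{eq:iter} satisfies $\Delta(z_{T+1})\le(1-1/\kappa)^T\Delta(z_1)$.
\item If $\Delta(z_1)\le w_{\min}/(48\kappa\nu)$, then the iteration \eqref{eq:nest} satisfies $\Delta(z_{T+1})\le2(1-\theta)^T\Delta(z_1)$.
\end{enumerate}
\end{thm}

\section{Application: Computing Augustin Information}

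We apply Theorem~\ref{thm:power} to a dual of \eqref{eq:AI}, whose variable is a vector even when the $A_j$ do not commute.

\subsection{Hybrid Structure of the Dual Objective}
For $z\in\R^n$, define
\[
M(z):=\sum_je^{z_j}A_j^\alpha,\qquad Z(z):=\Tr M(z)^{1/\alpha},\qquad\Psi(z):=\alpha Z(z),\qquad Q(z):=\frac{M(z)^{1/\alpha}}{Z(z)}.
\]
Then $\tau_j(z)=e^{z_j}\Tr(A_j^\alpha M(z)^{1/\alpha-1})>0$ and $\sum_j\tau_j=Z$.
Once the $A_j^\alpha$ are stored, evaluating $\tau$ takes one eigendecomposition and $\mathcal{O}(nN^2+N^3)$ operations.
For a classical channel it takes $\mathcal{O}(nN)$ operations.

\begin{lemma}\label{lem:hess}
The function $\Psi$ satisfies Assumption~\ref{as:power} with $\mu=\min\{1,1/\alpha\}$ and $\nu=\max\{1,1/\alpha\}$.
Thus $\kappa=\max\{\alpha,1/\alpha\}$.
\end{lemma}

\subsection{Error Guarantee}
We start from
\begin{equation}\label{eq:init}
z_1=\log w-(\alpha\log Z_0)\one,\qquad Z_0:=\Tr\Big(\sum_jw_jA_j^\alpha\Big)^{1/\alpha}.
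\end{equation}

\begin{lemma}\label{lem:dual}
For every $z\in\R^n$, we have $f_\alpha(Q(z))-I_\alpha\le\nu\Delta(z)/|1-\alpha|$.
The point \eqref{eq:init} satisfies $\Delta(z_1)\le|1-\alpha|\log N$.
\end{lemma}

\begin{thm}\label{thm:AI}
Let $\alpha\in(0,1)\cup(1,\infty)$ and $\kappa=\max\{\alpha,1/\alpha\}$.
The iteration \eqref{eq:iter}, started at \eqref{eq:init}, satisfies
\[
f_\alpha(Q(z_{T+1}))-I_\alpha\le\max\left\{1,\frac1\alpha\right\}\left(1-\frac1\kappa\right)^T\log N.
\]
If $T_0:=\lceil\kappa\log(48\kappa^2(\log N)/w_{\min})\rceil$ such iterations are followed by $T$ iterations of \eqref{eq:nest}, then the final point $z$ satisfies
\[
f_\alpha(Q(z))-I_\alpha\le\left(1-\frac1{2\sqrt\kappa}\right)^T.
\]
\end{thm}

\begin{proof}
The first bound combines Theorem~\ref{thm:power}(i) with Lemmas~\ref{lem:hess} and~\ref{lem:dual}.
After $T_0$ iterations, $\Delta\le|1-\alpha|w_{\min}/(48\kappa^2)$.
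Since $|1-\alpha|\nu\le\kappa$, Theorem~\ref{thm:power}(ii) applies.
By Lemma~\ref{lem:dual}, the final error is at most $2\nu w_{\min}(1-\theta)^T/(48\kappa^2)\le(1-\theta)^T$.
\end{proof}

\section{Conclusion}
For deterministic methods that see only the smoothness metric, the optimal rate of hybrid geodesically convex optimization is $LR^2\min\{1/T,\Lambda/T^2\}$.
A hybrid argument with two power metrics computes the Petz--Augustin information of every order at a linear rate.

Two questions remain.
Our lower bound does not cover randomized methods or methods that use the convexity metric.
Also, the $\sqrt\kappa$ rate of Theorem~\ref{thm:AI} begins only after $T_0$ iterations, and we do not know whether this initial phase can be shortened for general classical-quantum channels.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:search}}
If $\chi(b)\le\chi(0)$, return $b$.
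Otherwise, start with $[l,r]=[0,b]$ and maintain $\chi(l)\le\chi(0)$ and $\chi(l)\le\chi(r)$.
At the midpoint $s$, replace $r$ by $s$ if $\chi(s)\ge\chi(l)$, and replace $l$ by $s$ if not.
Both invariants are preserved.
Return $l$ once $\beta(r-l)\le2\rho$.
Then
\[
0\le\chi(r)-\chi(l)\le\chi'(l)(r-l)+\tfrac\beta2(r-l)^2
\]
gives $\chi'(l)\ge-\rho$.

\section{Proof of Lemma~\ref{lem:stall}}\label{app:stall}
Write $R=R_T$ and $\Lambda=\Lambda_T$, and index the iterations from the start of the run.
By Lemma~\ref{lem:search} and \eqref{eq:basic}, every iteration satisfies
\begin{equation}\label{eq:descent}
f(y_i)\le f(x_i)-\rho s_i,\qquad f(x_{i+1})\le f(y_i)-\frac{\Vert\xi_i\Vert^2}{2L}.
\end{equation}
In particular, $\delta\le\delta(y_i)$ for $i\le k$.
Since the run has not stopped,
\begin{equation}\label{eq:budget}
\sum_{i\le k}s_i\le k,\qquad\sum_{i\le k}\Vert\xi_i\Vert^2\le2L\rho k,\qquad\Vert\xi_1\Vert^2\le2L\rho.
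\end{equation}
The last inequality and \eqref{eq:basic} give $\delta\le R\Vert\xi_1\Vert\le R\sqrt{2L\rho}$.

For $i\le k$ we have $s_i\ne i$, as $s_i=i$ would stop the run.
Hence $\langle\xi_i,Pv_i\rangle\ge-2\rho$ by Lemma~\ref{lem:search}.
Put $m_i:=Pv_i-\xi_i/L$.
Then
\[
\Vert v_{i+1}\Vert^2=\Vert m_i\Vert^2\le\Vert v_i\Vert^2+\frac{4\rho}L+\frac{\Vert\xi_i\Vert^2}{L^2}.
\]
By \eqref{eq:budget}, $\Vert v_i\Vert$ and $\Vert m_i\Vert$ are at most $\sigma:=\sqrt{6\rho k/L}$ for all $i\le k$.

Next, \eqref{eq:basic} and \eqref{eq:Lambda} give
\begin{align*}
\langle m_i,V(y_i)\rangle&\ge\langle Pv_i,V(y_i)\rangle+\frac\delta L\ge\langle v_i,V(x_i)\rangle-\Lambda\sigma^2s_i+\frac\delta L,\\
\langle v_{i+1},V(x_{i+1})\rangle&\ge\langle m_i,V(y_i)\rangle-\frac{\Lambda\sigma\Vert\xi_i\Vert}L.
\end{align*}
Chain these inequalities from $v_1=0$.
By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
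\[
R\sigma\ge\langle m_k,V(y_k)\rangle\ge\frac{k\delta}L-\Lambda\sigma^2k-\frac{\Lambda\sigma}L\sqrt{2L\rho k(k-1)}.
\]
Therefore,
\[
\delta\le R\sqrt{6L\rho/k}+6\Lambda\rho k+\Lambda\rho\sqrt{12(k-1)}.
\]
The claim follows from $\sqrt{12(k-1)}\le2k$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Monotonicity is \eqref{eq:descent}.
At the $k$-th iteration of a run, Appendix~\ref{app:stall} gives $L\Vert v_k\Vert^2\le6\rho(k-1)$.
Thus $\beta b/\rho\le6k^2$ in Lemma~\ref{lem:search}, which bounds the number of function values.

Write $R=R_T$ and $\Lambda=\Lambda_T$.
We may assume $\delta(x_{T+1})>0$.
Then all earlier errors are positive and $R>0$.
By \eqref{eq:basic}, $\delta(x_{t+1})\le\delta(y_t)-\delta(y_t)^2/(2LR^2)$.
As in \cite{wang}, this yields
\[
\frac1{\delta(x_{t+1})}\ge\frac1{\delta(y_t)}+\frac1{2LR^2}\ge\frac1{\delta(x_t)}+\frac1{2LR^2},
\]
and the bound $2LR^2/T$ follows by summation.

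For the second bound, consider the epochs completed within $T$ iterations, and put
\[
B:=\Lambda LR^2,\qquad\varepsilon_j:=B/n_j^2,\qquad\theta_j:=B_j/B,\qquad\psi(\theta):=\max\{\theta^{1/2},\theta^{2/3}\}.
\]
Let $\delta_j$ be the error at the end of epoch $j$.

\subsection{Unsuccessful Epochs}
We claim that an unsuccessful epoch satisfies
\begin{equation}\label{eq:fail}
\delta_j\le9\psi(\theta_j)\varepsilon_j.
\end{equation}
A run that stops after $k$ iterations decreases $f$ by at least $\rho_jk$.
So the stopped runs of this epoch use fewer than $n_j$ iterations, and its last run completes more than $n_j$ iterations without stopping.
Lemma~\ref{lem:stall} then applies for every $k\le n_j$.

Let $\lambda_0:=\frac16\min\{1,\theta_j^{-1/3}\}$, $k:=\lceil\lambda_0n_j/\Lambda\rceil\le n_j$, and $\lambda:=\Lambda k/n_j\ge\lambda_0$.
We have
\[
R\sqrt{L\rho_j/k}=\varepsilon_j\sqrt{\theta_j/\lambda},\qquad\Lambda\rho_jk=\varepsilon_j\theta_j\lambda.
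\]
If $k=1$, use the first bound of the lemma.
If $k\ge2$, then $\lambda\le2\lambda_0$, and we use the second.
In both cases,
\[
\delta_j/\varepsilon_j\le\sqrt{6\theta_j/\lambda_0}+16\theta_j\lambda_0\le9\psi(\theta_j).
\]

\subsection{Successful Epochs}
Epoch $0$ is successful, because its first iteration is an RGD step and decreases $f$ by at least $B_0$.
Let epochs $i,\dots,i+r$ be successful, where either $i=0$ or epoch $i-1$ is unsuccessful.
Write the error at the start of epoch $i$ as $D\varepsilon_i$.
Then
\[
D\le36\psi(\theta_i).
\]
For $i>0$, this follows from \eqref{eq:fail}, $\theta_i=\theta_{i-1}$, and $\varepsilon_{i-1}=4\varepsilon_i$.
For $i=0$, \eqref{eq:basic} gives $\delta(x_1)^2\le2LR^2B_0$, so $D^2\le2\theta_0$.

Epoch $i+r$ decreases $f$ by at least $\theta_{i+r}\varepsilon_{i+r}=4^r\theta_i\varepsilon_i$, and the error stays positive.
Hence $4^r\le D/\theta_i$.
In particular $\theta_i\le36\psi(\theta_i)$, so $\theta_i\le36^3$ and
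\[
D^2/\theta_i\le36^2\max\{1,\theta_i^{1/3}\}\le36^3.
\]
It follows that
\[
\theta_{i+r}=16^r\theta_i\le36^3,\qquad\delta_{i+r}\le4^rD\varepsilon_{i+r}\le36^3\varepsilon_{i+r}.
\]

\subsection{Combining the Two Cases}
The parameter $\theta_j$ changes only after a successful epoch, so $\theta_j\le16\cdot36^3$ throughout.
With \eqref{eq:fail}, we get $\delta_j\le75000\,\varepsilon_j$ for every completed epoch.
If $T\ge2$, the last completed epoch $j$ satisfies $T<2(2^{j+2}-1)<8n_j$.
Thus $\delta(x_{T+1})\le64\cdot75000\,B/T^2$.
For $T=1$, the first bound implies the second.

\section{Proof of Theorem~\ref{thm:lower}}
In this appendix, $C$ denotes universal constants that may change from line to line.

\subsection{A Chain Function}
Fix a smooth $\omega:\R\to[0,1]$ with $\omega(1)=0$ and $\omega=1$ outside $(1/2,3/2)$.
Let $\Upsilon(s):=\int_0^sr\omega(r)\,\du r$.
Then $\Upsilon''$ is bounded, $\Upsilon'(1)=0$, and $0\le\Upsilon(s)\le s^2/2$.
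Moreover, $\Upsilon(s)=s^2/2$ for $s\le1/2$, and $\Upsilon(s)\ge1/8$ for $|s|\ge1/2$.

For $a\in\R^m$, set $a_0:=0$, $d_k:=a_k-a_{k-1}$ for $k\le m$, and $d_{m+1}:=0$.
Define
\[
G(a):=\frac12\sum_{k=1}^md_k^2+\sum_{k=1}^m\Upsilon(a_k),\qquad\text{so that}\qquad\partial_kG=d_k-d_{k+1}+\Upsilon'(a_k).
\]
Let $\Sigma$ be the matrix of the quadratic form $\sum_kd_k^2+|a|^2$.
We have $I\preceq\Sigma\preceq5I$, $\Vert\nabla^2G\Vert\le C$, and $|\nabla G(a)-\Sigma a|\le\frac32\sqrt m$.
We claim that
\begin{equation}\label{eq:PL}
G\le Cm|\nabla G|^2.
\end{equation}

Suppose first that $|\nabla G(a)|\le1/100$.
Then $\max_ka_k<3/2$, since a largest coordinate $a_k\ge3/2$ would give $\partial_kG\ge3/2$.
Assume that some coordinate exceeds $1/4$, and let $a_k$ be the first.
Then $d_k>0$, and either $d_k>1/4$, or $a_k\le1/2$ and $\Upsilon'(a_k)>1/4$.
In both cases $d_{k+1}>1/4-1/100$.
Since $\Upsilon'\ge0$ on $[0,\infty)$ and $d_{m+1}=0$, induction gives $d_{k+i}>1/4-i/100$ and $k+i\le m$ for $i=1,\dots,10$.
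Hence $a_{k+10}>3/2$, a contradiction.
So all $a_k\le1/4$, which gives $\nabla G(a)=\Sigma a$ and $|a|\le|\nabla G(a)|$.

If instead $|\nabla G(a)|>1/100$, then $|a|\le|\Sigma a|\le151\sqrt m\,|\nabla G(a)|$.
As $G(a)\le\frac52|a|^2$, this proves \eqref{eq:PL}.

\subsection{Coordinates in Which the Chain Is Convex}
Fix a smooth $\lambda:\R\to[0,1]$ equal to $1$ on $(-\infty,1/32]$ and to $0$ on $[1/16,\infty)$.
Define
\[
W(a):=-\lambda(G)\,a-(1-\lambda(G))\frac{2G\,\nabla G}{|\nabla G|^2}.
\]
This field is smooth: it equals $-a$ near the origin, and $\nabla G\ne0$ elsewhere by \eqref{eq:PL}.
On $\{G\le1/16\}$, all $|a_k|<1/2$, so $G=\frac12a^\top\Sigma a$ and $\nabla G=\Sigma a$.
Hence $\du G[W]=-2G$ everywhere.

With $\hat n:=\nabla G/|\nabla G|$, the Jacobian of $2G\nabla G/|\nabla G|^2$ is
\[
2\hat n\hat n^\top+\frac{2G}{|\nabla G|^2}(I-2\hat n\hat n^\top)\nabla^2G.
\]
The terms containing $\lambda'$ are supported in $\{1/32\le G\le1/16\}$, where $|a|$, $|\nabla G|$, and $G/|\nabla G|$ are at most $C$.
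By \eqref{eq:PL}, therefore,
\begin{equation}\label{eq:W}
|W|\le C\sqrt{mG},\qquad\Vert DW\Vert\le Cm.
\end{equation}

The flow $\phi_t$ of $W$ thus exists for all $t\in\R$, and $G\circ\phi_t=e^{-2t}G$.
Since $W(a)=-a$ on $\{G\le1/32\}$, the vector $e^t\phi_t(a)$ is constant for large $t$, locally uniformly in $a$.
Call this constant $\Gamma(a)$.
The map $\Gamma$ is a diffeomorphism of $\R^m$, with inverse $b\mapsto\phi_{-t}(e^{-t}b)$ for large $t$.
From $G=e^{2t}G\circ\phi_t$ and $\Gamma\circ\phi_t=e^{-t}\Gamma$, we obtain
\begin{equation}\label{eq:Gamma}
G=\tfrac12\Gamma^\top\Sigma\Gamma,\qquad D\Gamma\cdot W=-\Gamma.
\end{equation}

\subsection{Stretching the Chain}
Let $\ell\ge1$ be an integer and $n:=m\ell$.
For $q\in\R^n$, with $q_0:=0$, define
\[
E(q):=\frac\ell2\sum_{i=1}^n(q_i-q_{i-1})^2+\sum_{k=1}^m\Upsilon(q_{k\ell}),\qquad
\Vert q\Vert^2:=\sum_{\ell\mid i}q_i^2+\frac1\ell\sum_{\ell\nmid i}q_i^2.
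\]
Since $|q|^2\le\ell\Vert q\Vert^2$, the function $E$ is $C\ell^2$-smooth in this norm.

Write $q=Ja+b$, where $a_k=q_{k\ell}$, the vector $Ja$ interpolates $a_0,\dots,a_m$ linearly, and $b$ vanishes at multiples of $\ell$.
The increments of $b$ sum to zero on each block of length $\ell$, so
\[
E(q)=G(a)+E_0(b),\qquad E_0(b):=\frac\ell2\sum_i(b_i-b_{i-1})^2.
\]
We have $|a|\le\Vert q\Vert$.
Convexity of the square gives $\Vert Ja\Vert^2\le2|a|^2$.
The Cauchy--Schwarz inequality on each block gives $\Vert b\Vert^2\le2E_0(b)$.

Let $\fg$ be the pullback of the Euclidean metric under the diffeomorphism $q\mapsto(\Gamma(a),b)$.
It is complete and flat.
By \eqref{eq:Gamma}, $E$ is a positive definite quadratic form in these coordinates.
So $E$ is geodesically convex in $\fg$, its minimizer is $0$, and
\[
V(q)=\log_{\fg(q)}0=JW(a)-b=J(W(a)+a)-q.
\]
By \eqref{eq:W}, $V$ is $Cm$-Lipschitz in $\Vert\cdot\Vert$, and $\Vert V\Vert\le C\sqrt{mE}$.

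The initial point is $q^\circ:=J\one$, whose entries equal $1$ from index $\ell$ on.
Since $E(q^\circ)=\frac12+m\Upsilon(1)\le m$, we have $\Vert V\Vert\le Cm$ on the initial sublevel set.
Because $\Upsilon'(1)=0$, the following holds for every $i\ge\ell$:
\begin{equation}\label{eq:chain}
\operatorname{supp}(q-q^\circ)\subseteq\{1,\dots,i\}\quad\Longrightarrow\quad\operatorname{supp}\nabla E(q)\subseteq\{1,\dots,i+1\}.
\end{equation}

\subsection{The Resisting Oracle}
Take $4\le m\le4T$ and $\ell:=\lceil4T/m\rceil\le8T/m$.
Then $n\le8T$ and $\ell+T\le n/2$.
Translate $q^\circ$ to the origin and rescale each coordinate so that $\Vert\cdot\Vert$ becomes the Euclidean norm.
Let $\tilde E$ denote $E$ in these coordinates.
For an $11T\times n$ matrix $U$ with orthonormal columns $U_1,\dots,U_n$, put
\[
f(x):=\tilde E(U^\top x)+\tfrac12|x-UU^\top x|^2,
\]
and extend $\fg$ by the Euclidean metric on the orthogonal complement of the columns.
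The minimum of $f$ is $0$.
For a universal $C_1$, this instance has the properties required in the theorem with parameters
\[
L_0=C_1\ell^2,\qquad R_0=C_1m,\qquad\Lambda_0=C_1m.
\]

Fix $U_1,\dots,U_\ell$ arbitrarily.
After the $t$-th line is named, choose $U_{\ell+t}$ orthogonal to the earlier columns and to the linear span of the first $t$ lines.
After the output, choose the remaining columns orthogonal also to $\hat x$ and to all $T$ lines.
This is possible since $n+2T+1\le11T$.
By \eqref{eq:chain}, the values and gradients on the $t$-th line depend only on $U_1,\dots,U_{\ell+t}$.
The answers are therefore consistent with the final function.

The vector $q$ corresponding to $\hat x$ has $q_i=1$ for all $i>n/2$.
Hence $f(\hat x)\ge\frac m2\Upsilon(1)\ge m/16$, and
\[
\frac{f(\hat x)}{L_0R_0^2}\ge\frac1{16C_1^3\ell^2m}\ge\frac m{1024C_1^3T^2}.
\]
If $\Lambda\ge4C_1$, choose $m=\min\{4T,\lfloor\Lambda/C_1\rfloor\}$.
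Then $\Lambda_0\le\Lambda$, and the ratio is at least a universal multiple of $\min\{1/T,\Lambda/T^2\}$.

If $\Lambda<4C_1$, repeat the argument with $m=4$, $\ell=T$, $\Upsilon$ replaced by $0$, and $\fg=\fh$.
Now $E$ is convex, $V(q)=-q$ is $1$-Lipschitz, and $E(q^\circ)=1/2$.
The Cauchy--Schwarz inequality gives $q_i^2\le8E(q)$ for all $i$.
Thus $\Vert q\Vert^2\le64E(q)$, so $R_0\le C$, and $f(\hat x)\ge1/8$ because $q_n=1$.
The ratio is at least a universal multiple of $1/T^2$, which suffices.

Finally, rescaling the argument and the values of $f$ turns $(L_0,R_0)$ into $(L,R)$.
It changes neither the ratio nor the Lipschitz constant of $V$.

\section{Proof of Theorem~\ref{thm:power}}

\subsection{The Basic Iteration}
The function $\Psi$ is convex in $e^{\mu z}$ and concave in $e^{\nu z}$.
The two tangent inequalities give, for every $s\in\R^n$,
\[
\sum_j\left(\tau_j\frac{e^{\mu s_j}-1}\mu-w_js_j\right)\le F(z+s)-F(z)\le\sum_j\left(\tau_j\frac{e^{\nu s_j}-1}\nu-w_js_j\right),
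\]
where $\tau=\tau(z)$.
The sum with exponent $c\in\{\mu,\nu\}$ is minimized at $s=c^{-1}\log(w\oslash\tau)$, with value $-K(z)/c$.
The left inequality thus gives $\Delta\le K/\mu$.
The right inequality shows that \eqref{eq:iter} decreases $F$ by at least $K/\nu$.
Hence $K/\nu\le\Delta$, and the decrease is at least $\Delta/\kappa$.

\subsection{The Accelerated Iteration}
Use the inner product $\langle s,s'\rangle_w:=\sum_jw_js_js'_j$, for which $\xi_t$ is the gradient of $F$ at $\hat z_t$.
Put $a:=\mu/2$ and $b:=2\nu$, so that $\theta^2=a/b$.

The function $F$ is convex, so $S:=\{\Delta\le w_{\min}/(6\nu)\}$ is closed and convex.
On $S$ we have $K\le w_{\min}/6$.
Each ratio $r=\tau_j/w_j$ then satisfies $r-1-\log r\le1/6$, which forces $r\in[1/2,2]$.
By Assumption~\ref{as:power}, $F$ is $a$-strongly convex and $b$-smooth on $S$ in the norm $\Vert\cdot\Vert_w$.
In particular, it has a minimizer $z^\star$.
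Along a ray from $z^\star$, we have $\Delta(z)\le\nu\Vert z-z^\star\Vert_w^2$ until the ray leaves $S$.
So $S$ contains the ball
\[
\mathcal{B}:=\{z:\Vert z-z^\star\Vert_w^2\le w_{\min}/(6\nu^2)\}.
\]

Let $\mathcal{E}_t:=\Delta(z_t)+\frac a2\Vert\bar z_t-z^\star\Vert_w^2$.
Since $z_1\in S$, strong convexity gives $\mathcal{E}_1\le2\Delta(z_1)$.
The hypothesis then gives $2\mathcal{E}_1/a\le w_{\min}/(6\nu^2)$, and so $z_1\in\mathcal{B}$.

Suppose that $z_t\in\mathcal{B}$ and $\mathcal{E}_t\le\mathcal{E}_1$.
Then $\bar z_t\in\mathcal{B}$, and hence $\hat z_t\in\mathcal{B}$.
Also, $z_{t+1}-z^\star=(I-\bar H/b)(\hat z_t-z^\star)$, where $\bar H$ is an average of Hessians over a segment in $\mathcal{B}$.
This operator is self-adjoint for $\langle\cdot,\cdot\rangle_w$ with spectrum in $[a,b]$.
Thus $z_{t+1}\in\mathcal{B}$, and
\[
\Delta(z_{t+1})\le\Delta(\hat z_t)-\frac{\Vert\xi_t\Vert_w^2}{2b}.
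\]
Expand the square and use $\theta(\bar z_t-\hat z_t)=\hat z_t-z_t$ to get
\begin{align*}
\frac a2\Vert\bar z_{t+1}-z^\star\Vert_w^2\le{}&(1-\theta)\frac a2\Vert\bar z_t-z^\star\Vert_w^2+(1-\theta)\langle\xi_t,z_t-\hat z_t\rangle_w+\frac{\Vert\xi_t\Vert_w^2}{2b}\\
&+\theta\left[\frac a2\Vert\hat z_t-z^\star\Vert_w^2+\langle\xi_t,z^\star-\hat z_t\rangle_w\right].
\end{align*}
By convexity, $\langle\xi_t,z_t-\hat z_t\rangle_w\le\Delta(z_t)-\Delta(\hat z_t)$.
By strong convexity, the bracket is at most $-\Delta(\hat z_t)$.
Adding the last two displays gives $\mathcal{E}_{t+1}\le(1-\theta)\mathcal{E}_t$.
This closes the induction and proves (ii).

\section{Proof of Lemma~\ref{lem:hess}}
Let $p:=1/\alpha$ and $C_j:=e^{z_j}A_j^\alpha$, so that $M=\sum_jC_j$.
For $s\in\R^n$, let $X:=\sum_js_jC_j$.
Work in an eigenbasis of $M$, with eigenvalues $\lambda_1,\dots,\lambda_N>0$.
The derivative of a matrix function at $M$ acts by entry-wise multiplication with its first divided differences at the eigenvalues \cite[Theorem V.3.3]{bhatia}.
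Applying this to $M^{p-1}$ gives
\[
s^\top\nabla^2\Psi(z)s=\sum_j\tau_js_j^2+(p-1)\sum_{k,l}m_{kl}|X_{kl}|^2,
\]
where $m_{kl}>0$ is the mean of $x^{p-2}$ over the interval between $\lambda_k$ and $\lambda_l$.

For $0<b<a$, convexity of $y^{-p}$ gives
\[
\int_b^ax^{p-2}\,\du x=\int_{1/a}^{1/b}y^{-p}\,\du y\le\frac{a-b}{ab}\cdot\frac{a^p+b^p}2.
\]
Hence $m_{kl}\le(\lambda_k^p+\lambda_l^p)/(2\lambda_k\lambda_l)$, with equality when $\lambda_k=\lambda_l$.
It follows that
\[
\sum_{k,l}m_{kl}|X_{kl}|^2\le\Tr(M^{p-1}XM^{-1}X).
\]
Moreover,
\[
\sum_js_j^2C_j-XM^{-1}X=\sum_j(s_jI-XM^{-1})C_j(s_jI-M^{-1}X)\succeq0.
\]
Taking the trace against $M^{p-1}$ yields $0\le\sum_{k,l}m_{kl}|X_{kl}|^2\le\sum_j\tau_js_j^2$.
So the Hessian lies between $\min\{1,p\}\Diag(\tau)$ and $\max\{1,p\}\Diag(\tau)$.

\section{Proof of Lemma~\ref{lem:dual}}
For $M\succeq0$ and a density matrix $Q\succ0$, we have
\begin{equation}\label{eq:holder}
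\Tr(MQ^{1-\alpha})\le(\Tr M^{1/\alpha})^\alpha\quad\text{if }\alpha<1,
\end{equation}
and the reverse inequality if $\alpha>1$.
To see this, apply the scalar H\"older or reverse H\"older inequality in an eigenbasis of $Q$, and compare $\sum_kM_{kk}^{1/\alpha}$ with $\Tr M^{1/\alpha}$ by Jensen's inequality.
Taking $M=A_j^\alpha$ shows $I_\alpha\ge0$.
Taking $Q=I/N$ in \eqref{eq:AI} shows $I_\alpha\le\log N$.

Define $\Phi(z):=\alpha\log Z(z)-\langle w,z\rangle-H(w)$.
Since $\log Z\le Z-1$,
\begin{equation}\label{eq:Phi}
\Phi(z)\le F(z)-\alpha-H(w).
\end{equation}
Let $\bar K(z)$ be the Kullback--Leibler divergence of $w$ from the probability vector $\tau/Z$.
Then $0\le\bar K=K+1-Z+\log Z\le K$.
From $\Tr(A_j^\alpha Q(z)^{1-\alpha})=\tau_je^{-z_j}Z^{\alpha-1}$, we obtain
\begin{equation}\label{eq:identity}
(\alpha-1)f_\alpha(Q(z))=\Phi(z)-\bar K(z).
\end{equation}

\subsection{The Case $\alpha<1$}
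For all $z$ and $Q$, Jensen's inequality and \eqref{eq:holder} give
\[
\sum_jw_j\log\frac{e^{z_j}\Tr(A_j^\alpha Q^{1-\alpha})}{w_j}\le\log\Tr(M(z)Q^{1-\alpha})\le\alpha\log Z(z).
\]
That is, $(\alpha-1)f_\alpha(Q)\le\Phi(z)$, and so $(\alpha-1)I_\alpha\le\Phi(z)$.
By \eqref{eq:identity} and Theorem~\ref{thm:power}(i),
\[
(1-\alpha)\left(f_\alpha(Q(z))-I_\alpha\right)\le\bar K(z)\le\nu\Delta(z).
\]
By \eqref{eq:Phi}, we also have
\begin{equation}\label{eq:infF}
\inf F\ge\alpha+H(w)+(\alpha-1)I_\alpha.
\end{equation}

\subsection{The Case $\alpha>1$}
By \eqref{eq:Phi} and \eqref{eq:identity},
\[
(\alpha-1)f_\alpha(Q(z))\le F(z)-\alpha-H(w),
\]
which again implies \eqref{eq:infF}.
Given $Q$, choose $z'$ with $e^{z'_j}=w_j/\Tr(A_j^\alpha Q^{1-\alpha})$.
Then $\Tr(M(z')Q^{1-\alpha})=1$, so $Z(z')\le1$ by the reverse of \eqref{eq:holder}.
Thus $F(z')\le\alpha+H(w)+(\alpha-1)f_\alpha(Q)$, and \eqref{eq:infF} is an equality.
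Subtracting it from the last display gives
\[
(\alpha-1)\left(f_\alpha(Q(z))-I_\alpha\right)\le\Delta(z).
\]
This is the first claim, since $\nu=1$.

\subsection{The Initial Error}
The point \eqref{eq:init} has $Z(z_1)=1$ and $F(z_1)=\alpha+H(w)+\alpha\log Z_0$.
By \eqref{eq:infF},
\[
\Delta(z_1)\le\alpha\log Z_0+(1-\alpha)I_\alpha.
\]
If $\alpha<1$, convexity of $X\mapsto\Tr X^{1/\alpha}$ gives $Z_0\le1$, and we use $I_\alpha\le\log N$.
If $\alpha>1$, then $\Tr\sum_jw_jA_j^\alpha\le1$ gives $Z_0\le N^{1-1/\alpha}$, and we use $I_\alpha\ge0$.
In both cases, $\Delta(z_1)\le|1-\alpha|\log N$.

\end{document}
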